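\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1.3in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\real}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\Nb}{\mathcal{N}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\diag}{\operatorname{diag}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Structural averaged controllability\\ of bilinear ensemble systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

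\begin{document}
\maketitle

\begin{abstract}
We characterize structural averaged controllability for homogeneous bilinear ensemble systems of dimension at least two. The drift and each control matrix have their own sparsity patterns, which together form an edge-colored digraph. We show that the pattern admits a continuous ensemble whose average can be steered exactly to any target, in any positive time, from any nowhere vanishing H\"older initial profile, if and only if the digraph is strongly connected and has at least two colors. The same condition is necessary even for the reachable averages to have nonempty interior. It holds for patterns that admit no controllable single system.
\end{abstract}

\section{Introduction}

Let $\Sigma:=[0,1]$, and consider the bilinear ensemble system
\begin{equation}\label{eq:ens}
\frac{\partial}{\partial t}x(t,\sigma)=\Big(A_0(\sigma)+\sum_{k=1}^m u_k(t)A_k(\sigma)\Big)x(t,\sigma),\qquad \sigma\in\Sigma,
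\end{equation}
where $A_0,\ldots,A_m\in \mathrm{C}^0(\Sigma,\real^{n\times n})$. Each individual system evolves in $\real^n\setminus\{0\}$, and all of them receive the same integrable input $u$. Ensembles of this form arise, for instance, in the control of spin systems~\cite{LK}. Following Zuazua~\cite{Z}, we wish to steer the average
\[
\bar x(t):=\int_0^1x(t,\sigma)\dd\sigma .
\]

The question of this paper is which sparsity patterns allow one to do so. A \emph{sparsity pattern} is an edge-colored digraph $\G=(V,\E_0,\ldots,\E_m)$, with $V=\{1,\ldots,n\}$ and $\E_k\subseteq V\times V$. Self-loops and parallel edges of different colors are allowed. An ensemble is \emph{compliant} with $\G$ if the $ij$th entry of $A_k$ vanishes identically whenever $(j,i)\notin\E_k$. We write $\V(\G)$ for the space of compliant ensembles, with the uniform norm. The \emph{number of colors} of $\G$ is the number of nonempty sets among $\E_0,\ldots,\E_m$, so the drift counts as a color. Walks may use edges of all colors.

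We first review the two lines of work that lead to this question.

\subsection{Structural averaged controllability of linear ensembles}

For a linear ensemble $\dot x=A(\sigma)x+B(\sigma)u$, the average is controllable exactly when the columns of the matrices $\int_0^1A^kB\dd\sigma$, $k\ge0$, span $\real^n$~\cite{Z}. Gharesifard and Chen~\cite{GC} asked which patterns admit such a pair $(A,B)$. They showed that this property is strictly weaker than Lin's structural controllability~\cite{Lin}, and gave some necessary and some sufficient conditions. They later settled the single-input case~\cite{CG}. The general case, for bounded measurable coefficients, is due to Neshaei Moghaddam, Chen and Gharesifard~\cite[Theorem~3.7]{MCG}. Call a node a \emph{core node} if it cannot be reached from a cycle.

\begin{theorem}[\cite{MCG}]
A linear pattern is structurally averaged controllable if and only if (1) every state node can be reached from an input node, and (2) the core state nodes can be assigned distinct pairs $(\beta,k)$ so that each is the end of a path with $k$ edges from the input node $\beta$.
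\end{theorem}

These results all rest on the rank condition. The extension to bilinear systems was proposed in the conclusions of~\cite{GC} and, to our knowledge, has remained open.

\subsection{Structural controllability of bilinear systems}

For a single bilinear system, Tsopelakos, Belabbas and Gharesifard~\cite{TBG} classified structurally controllable zero patterns in the driftless case. Graph conditions for systems with drift on matrix Lie groups are given in~\cite{WLLPS}, and systems on the Euclidean group are treated in~\cite{DA}. We know of no characterization for a single system with drift in which every input has its own prescribed pattern. One difficulty is that a drift cannot be reversed, so rank conditions no longer imply controllability; see Example~\ref{ex:cycle}.

\subsection{Structural averaged controllability of bilinear ensembles}

We use the following counterpart of the linear notion.

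\begin{definition}\label{def:main}
System~\eqref{eq:ens} is {\bf averaged controllable} if, for every H\"older continuous initial profile $x(0,\cdot):\Sigma\to\real^n\setminus\{0\}$, every $x^*\in\real^n$ and every $T>0$, some $u\in\mathrm{L}^1([0,T],\real^m)$ yields $\bar x(T)=x^*$. A pattern $\G$ is {\bf structurally averaged controllable} if $\V(\G)$ contains an averaged controllable ensemble.
\end{definition}

The H\"older exponent is arbitrary, and a common initial state $x(0,\sigma)\equiv x_0\ne0$ is a special case. Unlike in the linear theory, some restriction on the profile is needed for our result; see Remark~\ref{rem:profiles}.

Besides the drift, there is a second difficulty. The average obeys no closed equation, so local maneuvers cannot be concatenated into global ones. Our approach is to make a finite group of individual systems grow exponentially under an input for which their contributions to the average cancel. Small changes of the input then move the average over a large cube.

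The characterization is stated at the start of Section~\ref{sec:main}. Section~\ref{ss:comp} compares it with the case of a single system, and Section~\ref{ss:nec} proves necessity. Sufficiency occupies Sections~\ref{ss:suff}--\ref{ss:end}. The Appendix contains a lemma on iterated integrals.

\section{Main Results and Proofs}\label{sec:main}

\begin{theorem}\label{thm:main}
Let $\G$ be a sparsity pattern on $n\ge2$ nodes. The following are equivalent:
\begin{enumerate}[(1)]
\item $\G$ is strongly connected and has at least two colors;
\item $\G$ is structurally averaged controllable;
\item there is an ensemble in $\V(\G)$ such that, from every common initial state $x_0\neq0$, the set of averages $\bar x(T)$, taken over all $T>0$ and all inputs, has nonempty interior.
\end{enumerate}
In (2), piecewise constant inputs suffice.
\end{theorem}

In particular, if the drift pattern is strongly connected, then one input acting on any one edge is enough. The case $n=1$ is excluded because a scalar bilinear system preserves the sign of its state.

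The ensemble that we construct is only known to be continuous. The next result concerns more regular ensembles and typical ones.

\begin{corollary}\label{cor:generic}
Let $n\ge2$, and let $\G$ be strongly connected with at least two colors.
\begin{enumerate}[(a)]
\item Fix a compact set of triples $(x_0,T,x^*)$ with $x_0\ne0$ and $T>0$. There is a nonempty open set of ensembles in $\V(\G)$, each of which can be steered from the common state $x_0$ to $\bar x(T)=x^*$ for all these triples. It contains ensembles that are polynomial in $\sigma$.
\item Fix $x_0\ne0$ and $T>0$. For an open and dense set of ensembles in $\V(\G)$, the set of averages reachable from $x_0$ at time $T$ has nonempty interior.
\end{enumerate}
\end{corollary}

Averaged controllability itself is not generic in general. If all control edges are self-loops and all drift weights are positive, then the positive orthant is invariant.

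\subsection{Comparison with single systems}\label{ss:comp}

The next two patterns satisfy condition (1), but neither admits a single system that is controllable on $\real^n\setminus\{0\}$.

\begin{example}\label{ex:cycle}
Consider a cycle with one drift edge and two control edges:
\[
\dot x_1=ax_3,\qquad \dot x_2=ubx_1,\qquad \dot x_3=ucx_2 .
\]
For every input, $\frac{\mathrm d}{\mathrm dt}(cx_2^2-2bx_1x_3)=-2abx_3^2$. Thus a nonconstant function is monotone along all trajectories, unless $b=c=0$, in which case there is no control.
\end{example}

\begin{example}\label{ex:star}
Let $n\ge3$ and $m=1$, with drift edges $(1,i)$ and control edges $(i,1)$ for $i=2,\ldots,n$. In a single system the vector $(x_2,\ldots,x_n)$ moves along a line, so every reachable set lies in a plane.
\end{example}

\begin{remark}\label{rem:profiles}
Theorem~\ref{thm:main} would be false if Definition~\ref{def:main} admitted all continuous profiles with nonzero average. In Example~\ref{ex:star}, let $b_i(\sigma)$ be the $1i$th entry of $A_1(\sigma)$. Every profile $\phi(\sigma)(0,b_3(\sigma),-b_2(\sigma),0,\ldots,0)$ is stationary under all inputs, and it has nonzero average for a suitable continuous $\phi$. If $b_2\equiv b_3\equiv0$, the constant profile $(0,1,0,\ldots,0)$ serves instead.
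\end{remark}

\subsection{On necessity}\label{ss:nec}

Clearly (2) implies (3).

\begin{proposition}\label{prop:nec}
In Theorem~\ref{thm:main}, (3) implies (1).
\end{proposition}

\begin{proof}
If there is no walk from $j$ to $i\ne j$, then starting from the $j$th unit vector we have $\bar x_i\equiv0$. If $k$ is the only color, then every reachable average lies on the smooth curve $v\mapsto\int_0^1e^{vA_k(\sigma)}x_0\dd\sigma$, which has measure zero since $n\geq2$.
\end{proof}

\subsection{Toward sufficiency}\label{ss:suff}

From now on, $\G$ satisfies (1).

\subsubsection{Reduction to one input}

If $\E_0=\varnothing$, we set $u_k\equiv1$ for one color $k$ that is present, and regard it as the drift. We give all remaining inputs a common value $u$, and merge their edge sets. It therefore suffices to treat
\[
\dot x=(A(\sigma)+uB(\sigma))x
\]
for a strongly connected pattern that has both \emph{drift edges} and \emph{control edges}. If some control edge is not a self-loop, we delete all control self-loops. Otherwise we delete all but one. This preserves (1) and leaves two cases:
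\begin{enumerate}[(I)]
\item no cycle consists of control edges only;
\item some cycle $C$ consists of control edges, and if $C$ is a self-loop then it is the only control edge.
\end{enumerate}
In case (I) a cycle $C$ will be chosen later. In both cases $V_C$ is its node set and $L:=|V_C|$.

Fix rationally independent numbers $\omega_e\ge1$, one for each edge. The \emph{length} of a walk is the sum of $\omega_e$ over its edges. Two walks of equal length use each edge equally often. Hence the shortest path from a node $j$ to $V_C$ is unique, and so is the shortest path from $V_C$ to $j$. Their lengths are denoted by $d^-(j)$ and $d^+(j)$.

\subsubsection{Programs and margins}

A \emph{member} is a constant compliant pair $a=(A,B)$. Its weight on the edge $e$ is $a_e$, and $\|a\|_\infty:=\max_e|a_e|$. Unmarked norms are Euclidean or induced by the Euclidean norm. If $D$ is positive and diagonal, then $a^D:=(DAD^{-1},DBD^{-1})$ is again a member.

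A \emph{program} is a list of pieces $U=((t_1,v_1),\ldots,(t_N,v_N))$ with $t_k\ge0$ and $v_k\in\real$. Its duration is $|U|:=\sum t_k$, and its propagator is
\[
\Phi(U;a):=e^{t_NA+v_NB}\cdots e^{t_1A+v_1B}.
\]
If all $t_k>0$, the program is realized by the piecewise constant input with values $v_k/t_k$. We write $U'U$ for $U$ followed by $U'$. In a continuous family of programs the number of pieces is fixed.

Let $\Theta:=[-1,1]^n$. A continuous map $F:\Theta\to\real^n$ has \emph{margin} $M>0$ if, for one fixed choice of sign,
\[
\pm\,\theta_iF_i(\theta)\ge M\quad\text{for all $i$ and all $\theta$ with }|\theta_i|=1 .
\]
By the Poincar\'e--Miranda theorem~\cite{Ku}, $F(\Theta)$ then contains $[-M,M]^n$. A \emph{regular zero} of a smooth map into $\real^n$ is a zero at which the differential is surjective.

\subsubsection{Assembling the ensemble}

In each of the two cases we will specify a member $a^*$ and a continuous, positively homogeneous function $f$ on members, with
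\begin{equation}\label{eq:f}
f(a^*)=1\quad\text{and}\quad f(a)\ge\|a\|_\infty/2 .
\end{equation}
The function $f$ bounds the growth rate of a member under the programs that we use.

\begin{definition}\label{def:amp}
Let $\Nb$ be an open neighborhood of $a^*$. A compact set $K\subset(\real^n\setminus\{0\})\times(0,\infty)$ is \emph{$\Nb$-amplifiable} if for every $s_0\in(0,1)$ there are $b,c>0$ with the following property. For all large $\tau$ there exist finitely many members $a_q\in\Nb$ with $f(a_q)<1$, masses $m_q>0$ with $\sum_qm_q\le e^{-c\tau}$, and a continuous family of programs $U(\theta,T)$ of duration $T$, $\theta\in\Theta$, such that for all $(x,T)\in K$:
\begin{enumerate}[(a)]
\item $\|\Phi(U(\theta,T);a)\|\le e^{b\tau}$ whenever $f(a)\le s_0$;
\item the map $\theta\mapsto\sum_qm_q\Phi(U(\theta,T);a_q)x^{q}$ has margin $e^{(b+c)\tau}$ for any vectors $x^q$ with $\|x^q-x\|\le \exp(-\tau^{2/3})$.
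\end{enumerate}
\end{definition}

Let $X_k$ be the set of pairs $(x,T)$ with $x\neq0$, $T\in[1/k,k]$, and $|x_i|\in\{0\}\cup[1/k,k]$ for all $i$. These compact sets increase to $(\real^n\setminus\{0\})\times(0,\infty)$.

The next proof is a gliding hump construction. Devoting separate parts of $\Sigma$ to separate tasks is also a feature of the linear construction in~\cite{MCG}.

\begin{proposition}\label{prop:glue}
Suppose that, for every $k$ and every $\Nb$, the set $X_k$ is covered by finitely many $\Nb$-amplifiable sets. Then $\V(\G)$ contains an ensemble that is averaged controllable by piecewise constant inputs.
\end{proposition}

\begin{proof}
Let $\Nb_k$ be balls that shrink to $a^*$ and do not contain $0$. Cover each $X_k$ by finitely many $\Nb_k$-amplifiable sets, and list all these sets as $K_1,K_2,\ldots$ in order of increasing $k$.

We build a curve of members $a(\sigma)$ from consecutive blocks. Block $h$ uses the data of Definition~\ref{def:amp} for $K_h$. For each $q$ it contains a \emph{plateau} of length $m_q$ on which $a(\sigma)=a_q$. \emph{Ramps} join the plateaus to one another and to the previous block. The ramp from $a$ to $a'$ follows the segment between them, rescaled radially so that $f$ interpolates linearly between $f(a)$ and $f(a')$. It stays in $\{f<1\}$, and it is close to $a^*$ when $a$ and $a'$ are.

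Put $\Delta_0:=1$. Suppose that the blocks before $h$ and a number $\Delta_{h-1}>0$ are given. Choose $s_0\in(0,1)$ that bounds $f$ on those blocks, and obtain $b,c$. Take $\tau$ so large that
\begin{equation}\label{eq:tau}
3e^{-c\tau}\le\Delta_{h-1},\qquad h(3e^{-c\tau})^{1/h}\le \exp(-\tau^{2/3}),\qquad e^{(b+c)\tau}\ge h(e^{b\tau}+2).
\end{equation}
Then choose $\Delta_h\in(0,e^{-c\tau}]$ such that $2\Delta_h\|\Phi(U(\theta,T);a)\|\le1$ for all programs of this step and all $a$ in the compact set $\{f\le1\}$. Give the ramps of block $h$ total length at most $\Delta_h$.

Block $h$ has length at most $3e^{-c\tau}-\Delta_h\le\Delta_{h-1}-\Delta_h$. So the blocks after $h$ have total length at most $\Delta_h$, all blocks together fill an interval $[0,S)$ with $S\le1$, and block $h$ lies within $3e^{-c\tau}$ of $S$. Setting $a(S):=a^*$ gives a continuous curve.

Let $\xi:[0,S]\to\real^n\setminus\{0\}$ be H\"older continuous, let $x:=\xi(S)$, and fix $T$ and $x^*$. There are arbitrarily large $h$ with $(x,T)\in K_h$. Choose one for which
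\[
\|x^*\|<h,\qquad\|\xi(\sigma)\|\le h,\qquad\|\xi(\sigma)-x\|\le h(S-\sigma)^{1/h}\quad\text{for all }\sigma,
\]
and consider
\[
F(\theta):=\int_0^S\Phi(U(\theta,T);a(\sigma))\,\xi(\sigma)\dd\sigma .
\]
Let $x^q$ be the mean of $\xi$ on the $q$th plateau of block $h$. By~\eqref{eq:tau} and (b), the contribution of these plateaus has margin $e^{(b+c)\tau}$. The earlier blocks contribute at most $he^{b\tau}$ in norm. The ramps of block $h$ and the later blocks together contribute at most $h$. Hence $F$ has margin $h$.

If the programs have $N$ pieces, replace each $t_k$ by $(1-\eta)t_k+\eta T/N$. For small $\eta>0$ the margin still exceeds $\|x^*\|$, and all the programs are now realized by inputs. One of them gives $F(\theta)=x^*$. Finally, rescaling $[0,S]$ to $\Sigma$ preserves H\"older continuity and multiplies all integrals by $1/S$.
\end{proof}

It remains to verify the hypothesis of Proposition~\ref{prop:glue} in the two cases.

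\subsection{When the control edges contain no cycle}\label{ss:I}

\subsubsection{Compressing time}

In case (I), let $C$ minimize the ratio of the number of drift edges to the number of control edges, among cycles that have a control edge. Call the minimum $\kappa$. Then $\kappa>0$, the cycle $C$ has both colors, and $L\ge2$.

Put $g_e:=-1$ on drift edges and $g_e:=\kappa$ on control edges. The sum of $g$ is nonpositive on every cycle and zero on $C$. As in the theory of extremal cycle means~\cite{Ka}, let $p_i$ be the largest sum of $g$ along a walk from node $1$ to $i$. For an edge $e$ from $j$ to $i$ we have $g_e\le p_i-p_j$, with equality on $C$.

For $\lambda\ge1$, let $U^\lambda$ be obtained from $U$ by replacing each piece $(t,v)$ by $(t/\lambda,\lambda^\kappa v)$. Then
\begin{equation}\label{eq:compress}
\Phi(U^\lambda;a)=\Lambda\,\Phi(U;a[\lambda])\,\Lambda^{-1},\qquad
\Lambda:=\diag(\lambda^{p_i}),\quad a[\lambda]_e:=\lambda^{g_e-p_i+p_j}a_e .
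\end{equation}
Passing from $a$ to $a[\lambda]$ keeps the weights on $C$ and does not increase the moduli of the others.

Let $a^*$ have weight $-1$ on one edge of $C$, weight $1$ on the rest of $C$, and weight $0$ elsewhere. Define a program $Z_\tau$ and a rate $\rho>0$ by
\[
\begin{array}{lll}
Z_\tau:=((\tau,\tau)), & \rho:=\cos(\pi/L) & \text{if }L\ge3,\\[2pt]
Z_\tau:=((\tau,-\tau),(\tau,\tau),(\tau,-\tau)), & \rho:=2 & \text{if }L=2.
\end{array}
\]
Let $\mu(M)$ be the largest eigenvalue of $(M+M^\top)/2$, so that $\|e^{tM}\|\le e^{t\mu(M)}$ for $t\ge0$. Let $(A_C,B_C)$ be the part of $a$ carried by the edges of $C$, and set
\[
f(a):=\max\Big\{\frac{\|a\|_\infty}2,\ \frac1\rho\sum_{(1,v)}\Big(\mu(A_C+vB_C)+\sum_{e\notin C}|a_e|\Big)\Big\},
\]
where $(1,v)$ runs over the pieces of $Z_1$. On $V_C$, the matrix $A^*+B^*$ is orthogonal, and its eigenvalues are the $L$th roots of $-1$. If $L=2$, then $A^*-B^*$ is symmetric there, with eigenvalues $\pm1$. Hence~\eqref{eq:f} holds, and
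\begin{equation}\label{eq:old}
\|\Phi(Z_\tau;a[\lambda])\|\le e^{\rho f(a)\tau}\qquad\text{for all }\lambda\ge1.
\end{equation}

\subsubsection{The unfolded pattern}

We attach trees to $C$ as follows. For each $j\notin V_C$ take an \emph{upstream} copy $j^-$ and a \emph{downstream} copy $j^+$. For $j\in V_C$ put $j^\pm:=j$. If the shortest path from $j\notin V_C$ to $V_C$ begins with the edge $(j,i)$, add an edge $(j^-,i^-)$ of the same color. If the shortest path from $V_C$ to $j\notin V_C$ ends with $(i,j)$, add $(i^+,j^+)$ in the same way. Let $\hat a=(\hat A,\hat B)$ agree with $a^*$ on $C$ and have weight $1$ on the added edges. We write $\mathbf e_j$ for unit vectors.

\begin{lemma}\label{lem:limit}
There are real vectors $z^j$, $j\in V$, which vanish upstream and are not identically zero on $V_C$, with the following property. If $\tau\to\infty$, and $s$ tends to a positive limit in such a way that $s\tau\sin(\pi/L)=\nu\pi$ with $\nu\in\mathbb Z$, then
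\[
\Phi(Z_\tau;s\hat a)\,\mathbf e_{j^-}=(-1)^\nu e^{\rho s\tau}(z^j+o(1)).
\]
\end{lemma}

\begin{proof}
The matrices $M_\pm:=\hat A\pm\hat B$ are block triangular, with nilpotent upstream and downstream blocks. Their nonzero eigenvalues come from $C$ and are simple. For such an eigenvalue, take right and left eigenvectors with $l^\top r=1$. Then $r$ vanishes upstream, $l$ vanishes downstream, and following the edges from $j^-$ shows that $l_{j^-}\ne0$.

If $L\ge3$, the eigenvalues of $M_+$ with largest real part are $e^{\pm\mathrm i\pi/L}$. The claim holds with $z^j=2\Re(l_{j^-}r)$, which is nonzero on $V_C$ since $r$ and $\bar r$ are independent there.

If $L=2$, use the eigenvalue $1$ of $M_-$. Both $e^{s\tau M_-}-e^{s\tau}rl^\top$ and $e^{s\tau M_+}$ grow at most polynomially in $\tau$. The number $l^\top e^{s\tau M_+}r$ involves only the block on $V_C$, which is a rotation by $\pm\nu\pi$, so it equals $(-1)^\nu$. The claim holds with $z^j=l_{j^-}r$.
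\end{proof}

The sign $(-1)^\nu$ can be chosen by changing $s$ by $O(1/\tau)$. This will let us realize signed combinations with positive masses. For a program $P$, define the $n\times n$ matrix
\[
\Psi_s(P)_{ij}:=\mathbf e_{i^+}^\top\Phi(P;s\hat a)z^j .
\]

\begin{lemma}\label{lem:comb}
Fix $j\in V$, $R\geq1$, a nonempty open interval $J$, and a neighborhood $\mathcal D$ of $I$ among the positive diagonal matrices. There are a continuous family of programs $P(\theta)$ with all $t_k>0$, and finitely many $c_q\ne0$, $s_q\in J$, $D_q\in\mathcal D$, such that
\[
\theta\mapsto\sum_qc_qD_q\Psi_{s_q}(P(\theta))D_q^{-1}y
\]
has margin $1$ for every $y$ with $y_j=1$ and $\|y\|_\infty\le R$.
\end{lemma}

\begin{proof}
Expand $\Phi(P;a)=\sum_wS_w(P)\,w(A,B)$ over words $w$ in two letters. Walks that start in the support of $z^j$ stay in the union of $C$ and the downstream trees. There each node has one incoming edge, so exactly one walk with $k$ edges ends at $i^+$. Let $w(i,k)$ be its word. Then
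\[
\Psi_s(P)_{ij}=\sum_{k\geq0}s^kc_{ijk}S_{w(i,k)}(P),
\]
where $c_{ijk}$ is, up to sign, the entry of $z^j$ at the start of the walk. As $k$ grows, this start moves around $C$, so $c_{ijk}\ne0$ for infinitely many $k$. Since $C$ has both colors, the number of letter changes in $w(i,k)$ tends to infinity.

By Lemma~\ref{lem:words} in the Appendix, we can choose for each $i$ two words $w_i,w_i'$ of the form $w(i,k)$ with $c_{ijk}\neq0$, such that the $2n$ polynomials $S_{w_i},S_{w'_i}$ are algebraically independent on programs with sufficiently many pieces. By the Jacobian criterion, at some program with all $t_k>0$ they are nonzero and have independent differentials. For suitable constants $\gamma_i$, this program is a regular zero of $(S_{w_i}-\gamma_iS_{w_i'})_{i\in V}$. Thus there are $\eta>0$ and a continuous family $P(\theta)$ near it with
\begin{equation}\label{eq:coords}
(S_{w_i}-\gamma_iS_{w_i'})(P(\theta))=\eta\theta_i .
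\end{equation}

Let $\mathcal L\subseteq\mathrm C^0(\Theta,\real^{n\times n})$ be the closed span of the maps $D\Psi_s(P(\cdot))D^{-1}$ with $s\in J$ and $D\in\mathcal D$. Consider a continuous linear functional that annihilates $\mathcal L$. The functions $1$ and $D_{ii}/D_{kk}$, $i\ne k$, are linearly independent on $\mathcal D$. So the functional separately annihilates the diagonal part and each off-diagonal entry of $\Psi_s(P(\cdot))$. These are entire in $s$, so it also annihilates their Taylor coefficients. By the Hahn--Banach theorem, those coefficients lie in $\mathcal L$.

By~\eqref{eq:coords}, $\mathcal L$ therefore contains $\theta_i\mathbf e_i\mathbf e_j^\top$ for each $i\ne j$, and a diagonal matrix $H(\theta)$ with $H_{jj}=2\theta_j$. Put
\[
\Gamma(\theta):=H(\theta)+\big(2+R\max_\Theta\|H\|\big)\sum_{i\ne j}\theta_i\mathbf e_i\mathbf e_j^\top .
\]
Then $\Gamma\in\mathcal L$, and $\Gamma(\cdot)y$ has margin $2$ for all the stated $y$. A finite combination close enough to $\Gamma$ has the required property.
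\end{proof}

\subsubsection{Return to the original pattern}

The unfolded pattern is a cycle with trees attached, and $g$ sums to zero on the cycle. So it has a potential $\hat p$ for which the inequality $g_e\le \hat p_i-\hat p_j$ is an equality on every edge.

Let $\epsilon:=e^{-\sqrt\tau}$. Let $a_\tau$ be the member that agrees with $a^*$ on $C$ and has weight $\epsilon^{\omega_e}$ on every other edge $e$. Given $P$ and $T$, put
\[
\lambda:=|PZ_\tau|/T,\qquad \alpha_i:=\epsilon^{d^+(i)}\lambda^{\hat p_{i^+}},\qquad\beta_j:=\epsilon^{d^-(j)}\lambda^{-\hat p_{j^-}} .
\]
The program $(PZ_\tau)^\lambda$ has duration $T$, and $\lambda$ is of order $\tau$.

\begin{lemma}\label{lem:dyson}
Let $P=P(\theta)$ be as in Lemma~\ref{lem:comb}. As $\tau\to\infty$,
\[
\Phi((PZ_\tau)^\lambda;sa_\tau)_{ij}=\alpha_i\beta_j\Big(\Phi(PZ_\tau;s\hat a)_{i^+j^-}+o(e^{\rho s\tau})\Big),
\]
uniformly for $\theta\in\Theta$ and for $(s,T)$ in compact subsets of $(0,1]\times(0,\infty)$.
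\end{lemma}

\begin{proof}
Apply~\eqref{eq:compress}; the factors $\Lambda^{\pm1}$ have norm $\tau^{O(1)}$. Expand $\Phi(PZ_\tau;sa_\tau[\lambda])$ by repeated variation of constants about $sa^*$. There is one term for each sequence $e_1,\ldots,e_k$ of edges outside $C$. The input of $PZ_\tau$ is bounded and lasts for a time $O(\tau)$. By the bound through $\mu$, the product of the norms of the unperturbed propagators over consecutive intervals is $O(e^{\rho s\tau})$. So, for a constant $M$, the term has norm at most
\[
Me^{\rho s\tau}(M\tau)^k\epsilon^{\omega_{e_1}+\cdots+\omega_{e_k}} .
\]
Its $ij$th entry vanishes unless $e_1,\ldots,e_k$, joined by arcs of $C$, form a walk from $j$ to $i$.

The unperturbed propagator is the identity outside $V_C$. Hence the walks that avoid $V_C$ contribute $O(1)$ in total.

For a walk that meets $V_C$, the sum $\omega_{e_1}+\cdots+\omega_{e_k}$ is at least $d:=d^-(j)+d^+(i)$. Equality holds only for the sequence formed by the two shortest paths. That sequence contributes to the left side of the lemma exactly
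\[
\epsilon^d\,\Phi((PZ_\tau)^\lambda;s\hat a)_{i^+j^-}=\alpha_i\beta_j\,\Phi(PZ_\tau;s\hat a)_{i^+j^-}.
\]
For all other such walks the sum is at least $\max\{k,d+\gamma\}$, with a fixed $\gamma>0$. The total error is therefore at most $\tau^{O(1)}(1+\epsilon^{d+\gamma}e^{\rho s\tau})$, which is $o(\alpha_i\beta_je^{\rho s\tau})$.
\end{proof}

\begin{proposition}\label{prop:I}
In case (I), the hypothesis of Proposition~\ref{prop:glue} holds.
\end{proposition}

\begin{proof}
Let $K$ consist of the pairs $(x,T)\in X_k$ for which $x$ has a given support. We show that $K$ is $\Nb$-amplifiable. Choose $j$ in the support with $(d^-(j),\hat p_{j^-})$ lexicographically least. For large $\tau$ we have $\beta_i\le\beta_j$ on the support, so
\[
y:=\diag(\beta)x/(\beta_jx_j)
\]
satisfies $y_j=1$ and $\|y\|_\infty\le k^2$. All of $\log\alpha_i$ and $\log\beta_i$ are $O(\sqrt\tau)$. Hence replacing $x$ in the numerator by a vector within $\exp(-\tau^{2/3})$ of it changes $y$ by $o(1)$. Moreover, on the support each ratio $\beta_i/\beta_j$ either equals $1$ or tends to $0$, so up to $o(1)$ the vector $y$ does not depend on $\theta$.

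Given $s_0$, choose $s_0<s'<1$, an interval $J$ with closure in $(s',1)$, and a neighborhood $\mathcal D$, so that $(sa^*)^D\in\Nb\cap\{f<1\}$ for all $s\in J$ and $D\in\mathcal D$. Apply Lemma~\ref{lem:comb} with $R=k^2$. Choose $s_q(\tau)=s_q+O(1/\tau)$ as in Lemma~\ref{lem:limit}, with $(-1)^\nu$ equal to the sign of $c_q$. Set
\[
a_q:=(s_q(\tau)a_\tau)^{D_q},\qquad m_q:=|c_q|e^{-\rho(s_q(\tau)-s')\tau},\qquad U(\theta,T):=(P(\theta)Z_\tau)^\lambda .
\]
For large $\tau$ the members lie in $\Nb\cap\{f<1\}$, and the masses are exponentially small. By Lemmas~\ref{lem:limit} and~\ref{lem:dyson},
\[
\sum_qm_q\Phi(U;a_q)x^q=e^{\rho s'\tau}\beta_jx_j\diag(\alpha)\Big(\sum_qc_qD_q\Psi_{s_q}(P(\theta))D_q^{-1}y+o(1)\Big).
\]
This map has margin $e^{\rho s'\tau-O(\sqrt\tau)}$. By~\eqref{eq:compress} and~\eqref{eq:old}, $\|\Phi(U;a)\|\le\tau^{O(1)}e^{\rho s_0\tau}$ uniformly on $\{f\le s_0\}$. Definition~\ref{def:amp} holds with any $b\in(\rho s_0,\rho s')$ and small $c$.
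\end{proof}

\subsection{When the control edges contain a cycle}\label{ss:II}

In case (II), a large impulse produces growth in no time. However, a self-loop or a growing $2$-cycle does not oscillate, so the cancellation needs another source. We obtain it from the edges that lead into $C$.

Let $a^*$ have weight $1$ on $C$ and $0$ elsewhere. Let $f(a)$ be the maximum of $\|a\|_\infty/2$ and the real parts of the eigenvalues of $B$. Then~\eqref{eq:f} holds.

Given $\Nb$, fix an open $\|\cdot\|_\infty$-ball about $a^*$, of radius less than $1$, whose closure lies in $\Nb$. Let $\M$ be the set of members in this ball for which $1$ is an algebraically simple eigenvalue of $B$ and all other eigenvalues have smaller real part. For $a\in\M$ we have $e^{-\tau}e^{\tau B}\to rl^\top$, where $r,l$ are the corresponding right and left eigenvectors with $l^\top r=1$.

Fix $x\ne0$ and $T>0$. We seek a positive combination of the maps
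\[
\psi_a(P,Q):=\Phi(P;a)\,r\,l^\top\,\Phi(Q;a)\,x,\qquad a\in\M,
\]
that has a regular zero in $P$, subject to $|P|+|Q|=T$.

\subsubsection{A one-parameter family of members}

Let $O:=V\setminus V_C$. Call an edge \emph{entering} if it ends in $V_C$ but is not an edge of $C$. For $\epsilon>0$ and real $\delta$, give weight $1$ to the edges of $C$, weight $\delta\epsilon^{\omega_e}$ to the entering edges, and weight $\epsilon^{\omega_e}$ to the others. Divide the control matrix by its eigenvalue near $1$, and call the result $a(\delta)=(A(\delta),B(\delta))$.

The rows of $A(0)$ indexed by $V_C$ vanish. The matrix $B(0)$ is block triangular, and its diagonal blocks are a cyclic permutation matrix and a block $B_{OO}$. For small $\epsilon$ we have $\|B_{OO}\|<1/2$ and $a(\delta)\in\M$ for $\delta$ near $0$. The member $a(\delta)$ is analytic in $\delta$. We choose its eigenvectors $r(\delta),l(\delta)$ analytic and positive on $V_C$; they are nonnegative for $\delta\ge0$. The vector $l(0)$ is supported on $V_C$, so
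\begin{equation}\label{eq:left}
l(0)^\top A(0)=0,\qquad l(0)^\top\Phi(Q;a(0))\in\real\, l(0)^\top\quad\text{for every }Q.
\end{equation}

If $L\ge2$, let $\zeta$ be an $L$th root of unity with least real part. Then $\Re\zeta\le-1/2$, and $\zeta$ continues to a simple eigenvalue $\zeta(\delta)$ of $B(\delta)$. All eigenvalues other than $\zeta(\delta)$ and its conjugate have larger real part. Let $r_\zeta(\delta),l_\zeta(\delta)$ be analytic eigenvectors with $l_\zeta^\top r_\zeta=1$. At $\delta=0$ we normalize all four eigenvectors so that their entries on $V_C$ do not depend on $\epsilon$.

\begin{lemma}\label{lem:excursion}
Let $L\ge2$, and put $h_Q(\delta):=l(\delta)^\top\Phi(Q;a(\delta))r_\zeta(\delta)$. Then $h_Q(0)=0$. If $\epsilon$ is small enough, there are programs $Q$ of arbitrarily small duration with $h_Q'(0)\ne0$.
\end{lemma}

\begin{proof}
The first claim follows from~\eqref{eq:left} and $l^\top r_\zeta=0$.

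Call a nonempty walk an \emph{excursion} if it starts and ends in $V_C$, uses no edge of $C$, and has its interior nodes in $O$. By strong connectivity, some excursion contains a drift edge. The shortest such excursion is unique. Indeed, two of them would share a drift edge $e$, and each would consist of the shortest path from $V_C$ to $e$, the edge $e$, and the shortest path back. Let $W$ be the product of factors $A,B$ that corresponds to the part of this excursion from its first drift edge to its last. Write $W=AW_1$.

By~\eqref{eq:left}, the derivative of $l^\top Wr_\zeta$ at $\delta=0$ is $(l^\top A)'W_1r_\zeta$. At $\delta=0$, with blocks indexed by $C$ and $O$, the eigenvector equations give
\[
(l_O')^\top=l_C^\top B'_{CO}(I-B_{OO})^{-1},\qquad (r_\zeta)_O=(\zeta I-B_{OO})^{-1}B_{OC}(r_\zeta)_C .
\]
The vector $l_C'$ does not contribute, since it multiplies zero rows of $A$. Expand both inverses in Neumann series. The derivative becomes a sum over the excursions that consist of $k\ge0$ control edges, then a walk with word $W$, then any number of control edges. Such an excursion, from $j$ to $i$ and of length $d$, contributes $\epsilon^d\zeta^{-k}l_i(r_\zeta)_j\neq0$. The shortest one dominates for small $\epsilon$, so the sum is nonzero.

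Finally, $h_Q'(0)$ is an entire function of the pieces of $Q$. If $Q$ has one piece for each factor of $W$, the sum above is one of its mixed partial derivatives at the origin. So it does not vanish on any open set of such programs.
\end{proof}

We fix $\epsilon$ small enough for all of the above. Finitely many vectors \emph{positively span} $\real^n$ if every vector is a nonnegative combination of them. This property survives small perturbations and positive rescalings.

\begin{lemma}\label{lem:span}
Let $P_0$ be a program with all $t_k,v_k>0$, and let $T'>0$. There are a program $Q$ of duration $T'$ and finitely many $a\in\M$ whose vectors $\psi_a(P_0,Q)$ positively span $\real^n$.
\end{lemma}

\begin{proof}
We choose programs $Q_1,Q_2$ of total duration $T'$, and a matrix $\Pi(\delta)$, such that
\[
y(\delta)^\top:=l(\delta)^\top\Phi(Q_2;a(\delta))\,\Pi(\delta)\,\Phi(Q_1;a(\delta))
\]
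satisfies
\begin{equation}\label{eq:y}
y_j(0)x_j=0\ \text{ for all }j,\qquad y_j'(0)x_j\ne0\ \text{ for some }j.
\end{equation}

\emph{(i) $x$ vanishes on $V_C$.} Take $Q_1$ empty, $\Pi=I$ and $Q_2=((T',T'))$. By~\eqref{eq:left}, $y(0)$ is supported on $V_C$. From each $j\in O$ there is a path to $V_C$ with exactly one entering edge. Since all terms are nonnegative, $y_j(\delta)$ is at least a positive multiple of $\delta$ for small $\delta>0$. Thus $y_j'(0)>0$.

\emph{(ii) $V_C=\{j\}$ and $x_j\ne0$.} Here $B=\mathbf e_j\mathbf e_j^\top$. Take $\Pi=I-B$ and $Q_1=Q_2=((T'/2,0))$. Then $y(0)=0$ by~\eqref{eq:left}. The node $j$ lies on a cycle of drift edges that is not a self-loop, and this cycle has exactly one entering edge. As in (i), $y'_j(0)>0$.

\emph{(iii) $L\ge2$ and $x_j\ne0$ for some $j\in V_C$.} Take $\Pi=\Re(r_\zeta l_\zeta^\top)$. Take $Q_2$ from Lemma~\ref{lem:excursion} with $|Q_2|<T'$, and $Q_1=((T'-|Q_2|,w))$. Since $l_\zeta(0)$ is supported on $V_C$, we get $y(0)=0$ and
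\[
y'(0)=\Re\big(h_{Q_2}'(0)e^{w\zeta}l_\zeta(0)\big).
\]
The $j$th entry of $l_\zeta(0)$ is nonzero, so $y_j'(0)\ne0$ for a suitable real $w$. (If $\zeta$ is real, all factors are taken real.)

In each case, for any fixed small $\delta$, there is a sequence of numbers $v$ along which positive multiples of $e^{-vB(\pm\delta)}$ converge to $\Pi(\pm\delta)$. In (i) take $v=0$. In (ii) let $v\to\infty$. In (iii) let $v\to\infty$ so that both numbers $v\Im\zeta(\pm\delta)$ tend to $0$ modulo $2\pi$, as Dirichlet's approximation theorem allows.

By~\eqref{eq:y}, there are linearly independent positive diagonal matrices $D_1,\ldots,D_n$, as close to $I$ as we wish, with $y'(0)^\top D_k^{-1}x\ne0$. Every node can be reached from $V_C$ without entering edges, so $z:=\Phi(P_0;a(0))r(0)$ has positive entries. Hence the vectors $D_kz$ form a basis. Now
\[
D_k\Phi(P_0;a(\pm\delta))r(\pm\delta)\;y(\pm\delta)^\top D_k^{-1}x=\pm\delta\,\big(y'(0)^\top D_k^{-1}x\big)D_kz+O(\delta^2).
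\]
Fix $\delta>0$ so small that these $2n$ vectors positively span $\real^n$. They are limits of positive multiples of $\psi_a(P_0,Q)$, for $a=a(\pm\delta)^{D_k}\in\M$ and $Q=Q_2\,((0,-v))\,Q_1$. A suitable $v$ proves the lemma.
\end{proof}

\subsubsection{A regular zero}

We next produce $n$ independent directions, for now with signed coefficients. Fix a small $\delta>0$, and let $B,r,l$ be $B(\delta),r(\delta),l(\delta)$. All control edges have positive weight in $B$.

\begin{lemma}\label{lem:rank}
Let $N:=n+2$. There are members $\tilde a_1,\ldots,\tilde a_N\in\M$ with control matrix $B$ and positive weights, diagonal matrices $H_1,\ldots,H_N$, and a program $P_0$ with $N$ pieces, all $t_k,v_k>0$ and $|P_0|<T$, such that
\[
G(P):=\sum_qH_q\Phi(P;\tilde a_q)r
\]
has a regular zero at $P_0$ among the programs with $N$ pieces and duration $|P_0|$.
\end{lemma}

\begin{proof}
Write $\varrho$ for the spectral radius. For a drift matrix $A$ with positive weights, put $\varphi(\eta):=\varrho(\eta A+B)$. By the Perron--Frobenius theorem, $\varphi$ is analytic and strictly increasing for $\eta>0$. It extends analytically across $0$, with $\varphi'(0)=l^\top Ar$.

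We claim that for some such $A$ the function $\varphi$ is not a polynomial. Suppose otherwise. Since $\varphi(\eta)/\eta\to\varrho(A)$, each $\varphi$ is affine, and $\varrho(A)=l^\top Ar>0$. By continuity the equality holds for all nonnegative drift weights. There is then a drift edge $(j,i)$ with $l_ir_j>0$. Applying the equality to this edge alone gives $i=j$ and $l_jr_j=1$. The products $l_kr_k$ are nonnegative, positive on $V_C$, and sum to $1$. Hence $V_C=\{j\}$ and $B=\mathbf e_j\mathbf e_j^\top$. But then the drift edges contain a cycle that is not a self-loop. Its adjacency matrix has $\varrho(A)=1$ and $l^\top Ar=0$, a contradiction.

Fix $A$ as in the claim. Infinitely many Taylor coefficients of $\varphi$ at $0$ are nonzero, so the functions $\eta\mapsto k\varphi(\eta/k)$, $k=1,\ldots,N$, are linearly independent on every interval $(0,\eta_0)$. Choose small $\eta_q>0$ for which the matrix $[k\varphi(\eta_q/k)]_{q,k}$ is invertible, and set $\tilde a_q:=(\eta_qA,B)$.

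Let $P_t$ have pieces $(t_k,kt_k)$, and put $F_{iq}(t):=(\Phi(P_t;\tilde a_q)r)_i$. If $M$ is nonnegative and irreducible, then $e^{-t\varrho(M)}e^{tM}$ converges to a positive projector as $t\to\infty$. Therefore
\[
\frac{\partial}{\partial t_k}\log F_{iq}(t)\longrightarrow\varrho(\eta_qA+kB)=k\varphi(\eta_q/k)\qquad\text{as }t_1,\ldots,t_N\to\infty .
\]
So for each $i$ the Jacobian determinant of $(F_{iq})_q$ is a nonzero entire function of $t$. Choose $t^0$, with positive entries of sum less than $T$, at which none of these $n$ determinants vanishes. Put $P_0:=P_{t^0}$.

For each $i$, consider the linear combinations of $F_{i1},\ldots,F_{iN}$ that vanish at $t^0$. Their differentials, restricted to $\sum t_k=|P_0|$, form a space of dimension at least $N-2=n$. We can thus choose one combination for each $i$ in turn, with independent differentials. Its coefficients are the entries $(H_q)_{ii}$.
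\end{proof}

\begin{proposition}\label{prop:II}
In case (II), every pair $(x,T)$ with $x\ne0$ and $T>0$ has an $\Nb$-amplifiable neighborhood. By compactness of $X_k$, the hypothesis of Proposition~\ref{prop:glue} therefore holds.
\end{proposition}

\begin{proof}
Take $P_0$, $\tilde a_q$ and $G$ from Lemma~\ref{lem:rank}, and apply Lemma~\ref{lem:span} with $T'=T-|P_0|$. Each entry of $l^\top\Phi(Q;\tilde a_q)$ is analytic in $Q$, and positive when all $t_k,v_k>0$. After a small perturbation of $Q$ that preserves its duration and the positive spanning, all these entries are nonzero.

Choose linearly independent positive diagonal matrices $D_1,\ldots,D_n$ near $I$ such that $l^\top\Phi(Q;\tilde a_q)D_k^{-1}x\ne0$ for all $q,k$. For $a=\tilde a_q^{D_k}\in\M$, the map $\psi_a(\cdot,Q)$ is a nonzero multiple of $D_k\Phi(\cdot\,;\tilde a_q)r$. The $D_k$ span all diagonal matrices, so $G$ is a linear combination of these maps.

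Now list these members, together with those of Lemma~\ref{lem:span}, as $a'_q=(A'_q,B'_q)$. By positive spanning, some combination $G_0$ of all the $\psi_{a'_q}(\cdot,Q)$, with strictly positive coefficients, vanishes at $P_0$. One of the $n\times n$ Jacobian minors of $G_0+\eta G$ at $P_0$ is a polynomial of degree $n$ in $\eta$. So for all small $\eta\ne0$, the combination $G_0+\eta G$ has positive coefficients and a regular zero at $P_0$. After scaling, we obtain $c_q>0$ and a continuous family $P(\theta)$ of duration $|P_0|$ with
\begin{equation}\label{eq:reg}
\sum_qc_q\,\psi_{a'_q}(P(\theta),Q)=2\theta .
\end{equation}

For $(\tilde x,\tilde T)$ near $(x,T)$, replace $x$ by $\tilde x$ and multiply all $t_k$ in $P(\theta)$ and $Q$ by $\tilde T/T$. The left side of~\eqref{eq:reg} keeps margin $1$ on a compact neighborhood $K$ of $(x,T)$.

Given $s_0$, choose $s\in(s_0,1)$ so close to $1$ that $a_q:=(A'_q,sB'_q)\in\Nb$ for all $q$. Then $f(a_q)<1$. Let $U(\theta,\tilde T)$ be the program $P(\theta)\,((0,\tau))\,Q$, with its durations rescaled as above and every $v_k$ divided by $s$. The factors $s$ cancel on $a_q$. Hence $e^{-\tau}\sum_qc_q\Phi(U;a_q)x^q$ differs from a map of margin $1$ by $o(1)$, uniformly on $K$.

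On the compact set $\{f\le s_0\}$, Schur triangularization gives the uniform bound $\|e^{\tau B/s}\|=O(\tau^ne^{\tau s_0/s})$. The same bound follows for $\Phi(U;a)$. Definition~\ref{def:amp} thus holds with $b\in(s_0/s,1)$, $0<c<(1-b)/3$ and $m_q:=c_qe^{-2c\tau}$.
\end{proof}

\subsection{Completion of the proofs}\label{ss:end}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Propositions~\ref{prop:glue}, \ref{prop:I} and~\ref{prop:II} show that (1) implies (2), with piecewise constant inputs. The implications from (2) to (3) and from (3) to (1) are in Section~\ref{ss:nec}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:generic}]
Take the ensemble constructed above. For each triple $(x_0,T,x^*)$, the proof of Proposition~\ref{prop:glue} gives a family of inputs, indexed by $\Theta$, whose terminal averages have margin greater than $\|x^*\|$. After a rescaling of time, this remains true for all nearby triples and ensembles. Compactness and the Weierstrass approximation theorem give (a).

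For (b), fix such a family, and consider all inputs on $[0,T]$ with the same number of constant pieces. The terminal average is a smooth function of their values and switching times, and its image has nonempty interior. By Sard's theorem, some $n\times n$ Jacobian minor is nonzero at some input. As a function of the ensemble, this minor is continuous on $\V(\G)$ and analytic along every line. As in the linear case~\cite[Proposition~2]{CG}, it is therefore nonzero on an open and dense set.
\end{proof}

\section{Conclusions}

For homogeneous bilinear ensembles of dimension at least two, structural averaged controllability in the sense of Definition~\ref{def:main} is equivalent to strong connectivity together with the presence of two colors. This answers, for such systems, the question raised in~\cite{GC}, and the criterion can be checked in linear time. Two questions are left open. The first is whether a polynomial ensemble, or one with finitely many distinct members, can always serve all initial states, targets and times at once; Corollary~\ref{cor:generic} gives polynomial ensembles only for compact sets of these data. The second is to treat additive and multiplicative inputs together, where a characterization must also account for the matching condition of~\cite{MCG}.

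\appendix

\section{Independence of iterated integrals}

Treat $A$ and $B$ as noncommuting letters, and define polynomials $S_w$ in $(t_1,v_1,\ldots,t_N,v_N)$ by
\[
e^{t_NA+v_NB}\cdots e^{t_1A+v_1B}=\sum_wS_w\,w .
\]
These are the iterated integrals of the Chen--Fliess series~\cite{F} for a piecewise constant input. A \emph{run} of a word is a maximal block of equal letters.

\begin{lemma}\label{lem:words}
Let $w_1,\ldots,w_k$ be nonempty words, and let $w_h$ have $R_h$ runs. If $R_{h+1}\ge R_h+2$ for all $h<k$, and $N>R_k$, then $S_{w_1},\ldots,S_{w_k}$ are algebraically independent over $\real$.
\end{lemma}

\begin{proof}
Let $Y_h\subseteq\real^{2N}$ be the linear subspace on which the odd pieces have the form $(t,0)$, the even pieces have the form $(0,v)$, and all pieces after the first $R_h+1$ are zero. Then $Y_h\subseteq Y_{h+1}$. On $Y_h$, the product consists of $R_h+1$ exponentials of single letters, in alternation. So it contains every word with $R_h$ runs, and no word with more than $R_h+1$ runs. Thus $S_{w_h}$ is not identically zero on $Y_h$, while $S_{w_{h+1}}$ is.

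We show by induction that $S_{w_1},\ldots,S_{w_h}$ are algebraically independent on $Y_h$. For $h=1$ this holds because $S_{w_1}$ is nonzero and homogeneous of positive degree. Suppose that there were a nontrivial relation among $S_{w_1},\ldots,S_{w_{h+1}}$ on $Y_{h+1}$. The polynomials on $Y_{h+1}$ form an integral domain, so we may assume that the relation is not divisible by its last variable. Restricting it to $Y_h$ then gives a nontrivial relation among $S_{w_1},\ldots,S_{w_h}$, a contradiction.
\end{proof}

\end{document}
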